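\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\ov}{{\rm ov}}
\newcommand{\rel}{{\rm rel}}

\title{Linear-Size Overlapping Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The overlapping group Lasso penalizes a weighted sum of norms over
predefined groups of features. The number of groups can far exceed the
number $p$ of features, and a solver pays for each of them. In this
paper, we show that a linear number of groups always suffices. For
arbitrary groups and weights, a reweighted subfamily of
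$O(p/\varepsilon^2)$ groups approximates the penalty within a factor
$1\pm\varepsilon$ at every point. The same subfamily and weights work
for all inner $\ell_q$ norms, $1\le q\le\infty$, and for the associated
coverage function. The construction is efficient. For any
$\eta\in(0,1]$, a Monte Carlo algorithm finds such a subfamily with
$O(p/(\eta\varepsilon^2))$ groups in expected time $N^{1+\eta+o(1)}$,
where $N$ is the size of the input. For $\varepsilon\ge p^{-1/2}$, the
order $p/\varepsilon^2$ is optimal among reweighted subfamilies, already
for Euclidean norms on groups of two features.
\end{abstract}

\section{Introduction}

Sparse regularization is a standard way of fitting models with many
features. The Lasso~\cite{Tibshirani} selects single features, and the
group Lasso~\cite{YuanLin} selects disjoint blocks of them. Prior
knowledge seldom comes as a partition, which has led to penalties whose
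groups may overlap~\cite{JAB,ZRY}. Overlap changes the size of the
problem. A partition of $p$ features has at most $p$ blocks, whereas an
overlapping family can have up to $2^p-1$ members. Liu and
Ye~\cite{LiuYe} identified the large number of groups as the main
obstacle to computing the proximal operator. Their dual problem has one
block of variables per group, and they observed that their solver is
slower on the 42,594 edges of a gene network than on 637 pathways.

Several lines of work try to reduce this number. The preprocessing rule
of~\cite{LiuYe}, the screening rules of~\cite{LeeXing} and the
certificates of~\cite{BPL} discard groups that vanish at the solution
for the given data. In~\cite{QiLi}, the penalty is replaced by a
non-overlapping one with comparable statistical behavior. Neither
approach gives a small penalty that is uniformly within $1\pm\varepsilon$
of the original. Results of that kind come from the theory of
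sparsification. Any sum of norms on $\mathbb R^p$ can be reduced to
$O(\varepsilon^{-2}p\log(p/\varepsilon)\log^{2.5}p)$ terms~\cite{JLLS}.
For coverage functions, which correspond to $\ell_\infty$ group norms,
polynomial size was obtained in~\cite{BDFKNR}. The size
$O(p\log p/\varepsilon^2)$ follows from hypergraph cut
sparsification~\cite{CKN} and can be reached in nearly linear
time~\cite{Quanrud}. By Lemma~\ref{lem:coverage} below, these bounds
carry over to Euclidean group norms, and for groups of two features the
graph sparsifiers of~\cite{BSS} give linear size. For sums of absolute
values of linear forms, a recent volume argument shows that
$O(p\varepsilon^{-2}\log(1/\varepsilon))$ terms suffice~\cite{RR26}.
However, we know of no earlier polynomial-time construction of linear
size for general overlapping groups, even with $\varepsilon$ fixed.

In this paper, we give such a construction, with the optimal dependence
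on $\varepsilon$. The main contributions are as follows: (1) we prove
that $O(p/\varepsilon^2)$ reweighted groups approximate any overlapping
group penalty, simultaneously for all inner $\ell_q$ norms, with no
dependence on the sizes, overlaps or weights of the groups; (2) we find
these groups by a randomized algorithm whose running time has an exponent
arbitrarily close to one, at the price of a constant factor in the size;
and (3) we give a matching lower bound for $\varepsilon\ge p^{-1/2}$, and
derive guarantees for the penalized problem and its proximal operator.

The proof draws on several known ideas. Sparsification by repeated
partial signing appears in~\cite{RR20}. Controlling a random signing
through connected sets appears in~\cite{BiluLinial,BST}, where
logarithms of the degree or of the group size are lost. Freezing the
variables of an endangered constraint is due to Beck~\cite{Beck}, and
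decomposition by connectivity to Bencz\'ur and Karger~\cite{BK}. The new
ingredients are a flow-based random growth process that both counts and
finds the relevant sets without these losses
(Lemmas~\ref{lem:flow} and~\ref{lem:cluster}), and a decomposition of an
arbitrary set into sets that this process is likely to produce
(Theorem~\ref{thm:partition}).

\textbf{Notations: } $\|\cdot\|_q$ is the $\ell_q$ norm,
$\|\cdot\|=\|\cdot\|_2$, and $[p]=\{1,\ldots,p\}$. The restriction of
$\bx$ to $G\subseteq[p]$ is $\bx_G$, and $\one_S$ is the indicator vector
of $S$. The letters $C,C_0,C_1,c_0$ denote positive absolute constants.
Running times charge unit cost for real arithmetic, comparisons,
rounding, logarithms, exponentials and uniform random numbers.

\section{Sparsifying the Overlapping Group Lasso}\label{s:main}

Let $G_1,\ldots,G_g\subseteq[p]$ be nonempty groups with weights $w_i>0$,
and let $N=p+\sum_i|G_i|$. The problem studied in~\cite{LiuYe} is
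\begin{equation}\label{eq:problem}
 \min_{\bx\in\mathbb R^p}\ f(\bx)=l(\bx)+\lambda_1\|\bx\|_1
 +\lambda_2\Omega_{\bw,q}(\bx),
 \qquad
 \Omega_{\bw,q}(\bx)=\sum_{i=1}^g w_i\|\bx_{G_i}\|_q ,
\end{equation}
with a loss $l$, parameters $\lambda_1,\lambda_2\ge0$ and $q=2$. We allow
any $q\in[1,\infty]$. The \emph{coverage function} of the family is
\[
 F_{\bw}(S)=\sum_{i:\,G_i\cap S\neq\emptyset}w_i,\qquad S\subseteq[p].
\]
When $S$ is the support of $\bx$, this is the total weight of the nonzero
groups. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1/2]$ and $\eta\in(0,1]$.
Algorithm~\ref{alg:main} runs in expected time $N^{1+\eta+o(1)}$ and
returns $\tilde\bw\ge\mathbf 0$ with at most $Cp/(\eta\varepsilon^2)$
nonzero entries. With probability at least $1-1/(10p)$, we have
\begin{equation}\label{eq:cover}
 (1-\varepsilon)F_{\bw}(S)\le F_{\tilde\bw}(S)\le(1+\varepsilon)F_{\bw}(S)
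\end{equation}
for all $S\subseteq[p]$, and
\begin{equation}\label{eq:approx}
 (1-\varepsilon)\Omega_{\bw,q}(\bx)\le\Omega_{\tilde\bw,q}(\bx)
 \le(1+\varepsilon)\Omega_{\bw,q}(\bx)
\end{equation}
for all $\bx\in\mathbb R^p$ and all $q\in[1,\infty]$.
\end{theorem}

We first show that only \eqref{eq:cover} needs to be proved. The
representation behind this is classical in the theory of max-stable
laws; see~\cite{Molchanov}.

\begin{lemma}\label{lem:coverage}
If \eqref{eq:cover} holds for all $S$, then \eqref{eq:approx} holds for
all $\bx$ and $q$. It also holds with each $\|\bx_{G_i}\|_q$ replaced by
$\|\bx_{G_i}\|_q^\alpha$, for any fixed $\alpha\in(0,1]$.
\end{lemma}

\begin{proof}
Fix $\bx$, $q$ and $\alpha$. It suffices to write
$G\mapsto\|\bx_G\|_q^\alpha$ as a nonnegative combination of the functions
$G\mapsto\one[G\cap S\ne\emptyset]$. For $q=\alpha=1$, use $S=\{j\}$ with
coefficient $|x_j|$. For $q=\infty$, integrate over $t>0$ with
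$S=\{j:|x_j|^\alpha>t\}$. Otherwise $\beta=\alpha/q\in(0,1)$, and
$\|\bx_G\|_q^\alpha$ equals
\[
 \int_0^\infty\big(1-e^{-t\|\bx_G\|_q^q}\big)\,t^{-1-\beta}\,dt
\]
times a positive constant depending only on $\beta$. The term in
parentheses is the probability that $G$ meets a random set containing
each $j$ independently with probability $1-e^{-t|x_j|^q}$.
\end{proof}

The algorithm removes groups in rounds. In each round, every surviving
group is deleted, kept, or doubled in weight, according to a sign
$y_i\in\{-1,0,1\}$. We call the computation of these signs the
\emph{thinning step}.

\begin{theorem}\label{thm:round}
Suppose that there are $m\ge44p$ groups, and let $\eta\in(0,1]$. In
expected time $N^{1+\eta+o(1)}$, one can compute $\by\in\{-1,0,1\}^m$ with
at least $m/4$ entries equal to $-1$ such that, with probability at least
$1-1/m$,
\begin{equation}\label{eq:round}
 \Big|\sum_{i:\,G_i\cap S\ne\emptyset}y_iw_i\Big|
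 \le C_0\sqrt{\frac{p}{\eta m}}\;F_{\bw}(S)
 \qquad\mbox{for all }S\subseteq[p].
\end{equation}
\end{theorem}

\begin{algorithm}[ht]
\caption{Sparsification of the Overlapping Group Lasso}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $G_1,\ldots,G_g$, $\bw$, $\varepsilon$, $\eta$
\ENSURE $\tilde\bw$
\STATE Set $\tilde\bw=\bw$ and $C=\max\{44,(16C_0)^2\}$
\WHILE{$\tilde\bw$ has more than $Cp/(\eta\varepsilon^2)$ nonzero entries}
\STATE Compute $\by$ by Theorem~\ref{thm:round}, applied to the groups
with $\tilde w_i>0$ and their current weights
\STATE Replace $\tilde w_i$ by $(1+y_i)\tilde w_i$ for these groups
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\textbf{Proof of Theorem~\ref{thm:main}: } Let
$m_*=Cp/(\eta\varepsilon^2)$. Counting the rounds backwards from $t=0$,
round $t$ starts with more than $(4/3)^tm_*$ groups. There are thus
$O(\log g)$ rounds, and their failure probabilities sum to at most
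$4/m_*\le1/(10p)$. The relative errors in \eqref{eq:round} sum to at most
$C_0\varepsilon C^{-1/2}\sum_{t\ge0}(3/4)^{t/2}\le\varepsilon/2$. If no
round fails, each value of the coverage function is multiplied by a
factor in $[1-\varepsilon/2,e^{\varepsilon/2}]$. This gives
\eqref{eq:cover}, and Lemma~\ref{lem:coverage} gives \eqref{eq:approx}.
\hfill$\Box$

\section{The Thinning Step and Its Efficient Computation}\label{s:thinning}

This section proves Theorem~\ref{thm:round}. Throughout it, we put
\[
 D=\lfloor m/(44p)\rfloor\ge m/(88p).
\]
Independent signs do not satisfy \eqref{eq:round}. The largest of $p$
independent deviations is typically $\sqrt{\log p}$ standard deviations,
so the bound can fail already for singletons. We will reduce
\eqref{eq:round} to a family of linear tests. The tests that have a
noticeable chance of failing are few, and can be listed and monitored.
All others pass by a union bound.

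\subsection{Key Properties of the Free Groups}

We begin by setting aside at most a quarter of the groups. They receive
$y_i=0$. Scan the groups in order of nonincreasing weight. Assign the
current group to any one of its features that holds fewer than $D$
groups, if there is such a feature. At most $pD$ groups are assigned, and
we set them aside. If feature $j$ ends up with $D$ groups, let $\theta_j$
be the smallest of their weights. Otherwise, let $\theta_j=0$.

\begin{lemma}\label{lem:scan}
The following holds: 1) $D\sum_{j\in S}\theta_j\le F_{\bw}(S)$ for all
$S\subseteq[p]$; and 2) if group $i$ is unassigned and $j\in G_i$, then
$w_i\le\theta_j$.
\end{lemma}

\begin{proof}
Different features hold different groups, and a group held by a feature
of $S$ meets $S$. This gives the first property. When an unassigned group
was scanned, each of its features already held $D$ groups of at least its
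weight. This gives the second.
\end{proof}

Next, we separate the scales of the weights. An unassigned group has
\emph{scale} $c=\lceil\log_2w_i\rceil$ and \emph{normalized weight}
$\omega_i=2^{-c}w_i\in(1/2,1]$. We create a \emph{node} $(j,c)$ whenever
feature $j$ lies in an unassigned group of scale $c$, and regard that
group as the node set $\{(j,c):j\in G_i\}$. Let $M$ be the least power of
two that is at least $N$. The \emph{allowance} of the node $v=(j,c)$ is
\[
 h_v=\min\big\{2^{\lfloor t/2\rfloor},M\big\},
 \qquad\mbox{where } t=\lceil\log_2\theta_j\rceil-c .
\]
By Lemma~\ref{lem:scan}, $t\ge0$, and so $h_v\ge1$. There are at most $N$
nodes. Since $\sum_{t\ge0}2^{-\lfloor t/2\rfloor}=4$ and
$\sum_{t\ge0}2^{\lfloor t/2\rfloor-t}=3$, we obtain
\begin{equation}\label{eq:allowance}
 \sum_v\frac1{h_v}\le4p+1\le5p,
 \qquad
 \sum_c2^ch_{(j,c)}\le6\theta_j\quad(j\in[p]).
\end{equation}

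The next lemma sets aside some more groups. We call the remaining ones
\emph{free}. For a node set $A$, let $\Gamma(A)$ be the set of free
groups that meet $A$, and write $\Gamma(v)=\Gamma(\{v\})$. The lemma lets
each free group distribute one unit among its nodes, in such a way that a
node receives a substantial amount from any collection that omits few of
its groups.

\begin{lemma}\label{lem:flow}
In time $N^{1+o(1)}$, one can set aside at most $10pD$ further groups and
compute numbers $a_{iv}\ge0$, vanishing unless $i\in\Gamma(v)$, with the
following properties: 1) $\sum_va_{iv}\le1$ for every free group $i$; and
2) for every node $v$, every set $U$ of free groups and every
$i\in U\cap\Gamma(v)$,
\begin{equation}\label{eq:rate}
 a_{iv}+\frac1D\sum_{i'\in U}a_{i'v}\ \ge\
 \frac1{4h_v\,(1+|\Gamma(v)\setminus U|/D)^2}.
\end{equation}
\end{lemma}

\begin{proof}
Build a network with a source, a sink, a vertex for each unassigned
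group, and a vertex $(v,s)$ for each node $v$ and each integer
$0\le s\le\lceil\log_2(m+1)\rceil$. Put $u_{vs}=4^{-s}/h_v$. The source is
joined to $(v,s)$ by an arc of capacity $2^sDu_{vs}$. The vertex $(v,s)$
is joined to each group containing $v$ by an arc of capacity $u_{vs}$.
Each group is joined to the sink by an arc of capacity $1$.

There are $O(N\log m)$ arcs, and a common scaling makes all capacities
integers bounded by a polynomial in $N$. In such a network, a maximum
flow and a minimum cut can be found deterministically in time
$N^{1+o(1)}$~\cite{flow,detflow}. Set aside the groups on the source side
of the cut. Their arcs to the sink are saturated, so their number is at
most the total capacity leaving the source. By \eqref{eq:allowance}, this
is at most $2D\sum_v1/h_v\le10pD$.

For a free group $i$, let $a_{iv}$ be the total flow from the vertices
$(v,s)$ to $i$. The first property is immediate. For the second, put
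$\nu=|\Gamma(v)\setminus U|$, and take the least $s\ge0$ with
$2^s\ge1+\nu/D$. Then $u_{vs}$ is at least the right-hand side of
\eqref{eq:rate}. If $(v,s)$ is on the source side, its arc to $i$ is
saturated, and so $a_{iv}\ge u_{vs}$. If $(v,s)$ is on the sink side, it
receives $2^sDu_{vs}$ units of flow and sends none to the source side. At
most $\nu u_{vs}$ units go to free groups outside $U$. Hence at least
$Du_{vs}$ units go to $U$.
\end{proof}

In total, at most $11pD\le m/4$ groups have been set aside. Taking
$U=\{i\}$ in \eqref{eq:rate} and summing over the nodes of $i$, we see
that every free group $i$ satisfies
\begin{equation}\label{eq:kraft}
 \sum_{v:\,i\in\Gamma(v)}\frac1{h_v(1+|\Gamma(v)|/D)^2}\le8 .
\end{equation}

We define the \emph{budget} of a node set $A$ as
\[
 b(A)=\sum_{v\in A}h_v+\frac{|\Gamma(A)|}{D}\ \ge\ |A| .
\]
The budget is monotone and subadditive. It suffices to find signs with
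\begin{equation}\label{eq:goal}
 \Big|\sum_{i\in\Gamma(A)}y_i\omega_i\Big|\le C_1\sqrt{D/\eta}\;b(A)
 \qquad\mbox{for all node sets }A .
\end{equation}
Indeed, given $S\subseteq[p]$, let $A_c$ consist of the nodes $(j,c)$ with
$j\in S$. By \eqref{eq:allowance} and Lemma~\ref{lem:scan},
\[
 \sum_c2^cb(A_c)\le6\sum_{j\in S}\theta_j+\frac{2F_{\bw}(S)}D
 \le\frac{8F_{\bw}(S)}D .
\]
Multiplying \eqref{eq:goal} for $A_c$ by $2^c$ and summing over $c$ gives
\eqref{eq:round} with $C_0=8\sqrt{88}\,C_1$.

\subsection{Reformulation as a Family of Linear Tests}

We now describe a random process that produces node sets. Each free group
$i$ draws an independent Poisson variable $L_i$ with mean $1/D$. Given
these variables, group $i$ \emph{calls} node $v$ a Poisson number of
times with mean $(L_i+1/D)a_{iv}$, independently over all pairs $(i,v)$.
The \emph{cluster} of a node $r$ is the smallest set $A$ that contains $r$
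and all nodes called by the groups in $\Gamma(A)$. Let $\pi_r(A)$ be the
probability that the cluster of $r$ equals $A$.

We compare this with a simpler experiment. Mark each free group
independently with probability $1-e^{-1/(eD)}$, and join two nodes of $A$
if they lie in a common marked group. Let $\rel(A)$ be the probability
that the resulting graph on $A$ is connected.

\begin{lemma}\label{lem:cluster}
For every node set $A$ and every $r\in A$, we have
$\pi_r(A)\ge h_r\,e^{-4b(A)}\,\rel(A)$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that the groups with $L_i\ge1$ connect $A$.
Condition on values of the $L_i$ for which $\mathcal E$ holds. Order $A$
as $v_1=r,v_2,\ldots$ so that each $v_t$ with $t\ge2$ shares a group
having $L_i\ge1$ with an earlier node. Put
$U_t=\Gamma(\{v_1,\ldots,v_{t-1}\})$ and
$\nu_t=|\Gamma(v_t)\setminus U_t|$. Then $\sum_t\nu_t\le|\Gamma(A)|$.

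By \eqref{eq:rate}, the number of calls from $U_t$ to $v_t$ has mean at
least $e^{-2\nu_t/D}/(4h_{v_t})$. Since $1-e^{-u}\ge u/2$ on $[0,1]$,
there is such a call with probability at least
$e^{-2\nu_t/D}/(8h_{v_t})$. Put $L=\sum_{i\in\Gamma(A)}L_i$. By the first
property in Lemma~\ref{lem:flow}, the probability that no group of
$\Gamma(A)$ calls a node outside $A$ is at least $e^{-L-|\Gamma(A)|/D}$.
These events concern calls to disjoint sets of nodes, so they are
conditionally independent. When they all occur, the cluster of $r$ is
$A$. Therefore,
\[
 \pi_r(A)\ge\mathbb E\big[e^{-L}\one_{\mathcal E}\big]\;
 e^{-3|\Gamma(A)|/D}\prod_{v\in A\setminus\{r\}}\frac1{8h_v}.
\]
Weighting the Poisson law of mean $1/D$ by $e^{-L_i}$ gives
$e^{-(1-1/e)/D}$ times the Poisson law of mean $1/(eD)$. Thus the
expectation is at least $e^{-|\Gamma(A)|/D}\rel(A)$. The lemma follows
because $8h\le e^{4h}$ for $h\ge1$.
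\end{proof}

Well-connected sets are therefore produced with a probability that is
only exponentially small in their budget. The following theorem splits
an arbitrary set into well-connected parts that share few groups. The
\emph{excess} of a partition $\mathcal P$ of $A$ is the nonnegative
integer vector
\[
 \bz=\sum_{B\in\mathcal P}\one_{\Gamma(B)}-\one_{\Gamma(A)} ,
\]
which is supported on $\Gamma(A)$.

\begin{theorem}\label{thm:partition}
For every nonempty node set $A$ and every integer $k\ge0$, there is a
partition $\mathcal P_k(A)$ of $A$ such that
\begin{equation}\label{eq:parts}
 \rel(B)\ge e^{-(4k+22)b(B)}\qquad\mbox{for all }B\in\mathcal P_k(A),
\end{equation}
and whose excess satisfies
\begin{equation}\label{eq:excess}
 \|\bz\|_1\le2^{-k}D|A|,\qquad \|\bz\|^2\le2^{9-k}D\,b(A).
\end{equation}
The partition is determined by $A$ and $k$, and can be computed in time
$2^{|A|}|A|^{O(1)}\cdot O(1+k+|\Gamma(A)|)$.
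\end{theorem}

The proof needs a lower bound on connection probabilities. The following
lemma is a hypergraph counterpart of the network reliability bound of
Lomonosov and Polesskii~\cite{LP}. For a collection $\mathcal Q$ of
disjoint node sets, define its \emph{overlap} as
\[
 \ov(\mathcal Q)=\sum_{B\in\mathcal Q}|\Gamma(B)|
 -\Big|\Gamma\Big(\bigcup_{B\in\mathcal Q}B\Big)\Big|
 =\sum_i\max(n_i-1,0),
\]
where $n_i$ is the number of members of $\mathcal Q$ that the free group
$i$ meets. For $\kappa>0$, we say that $\mathcal Q$ is
\emph{$\kappa$-connected} if
$\ov(\mathcal Q')\ge\kappa(|\mathcal Q'|-1)$ for every coarsening
$\mathcal Q'$ of $\mathcal Q$, including $\mathcal Q$ itself.

\begin{lemma}\label{lem:reliability}
Let $\mathcal Q$ be $\kappa$-connected, with $n$ members. Mark each free
group independently with probability $1-e^{-t}$, and join two members if
a marked group meets both. The resulting graph on $\mathcal Q$ is
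connected with probability at least $(1-e^{-\kappa t})^{n-1}$.
\end{lemma}

\begin{proof}
Denote the probability by $R_{\mathcal Q}(t)$. We use induction on $n$,
the case $n=1$ being trivial. Let $I=\{i:n_i\ge2\}$. For $i\in I$, let
$\mathcal Q/i$ be obtained by merging the members that $i$ meets. It is
$\kappa$-connected and has $n-n_i+1$ members. Generating the marks by
Poisson clocks of rate one gives the backward equation
\[
 R_{\mathcal Q}'=\sum_{i\in I}(R_{\mathcal Q/i}-R_{\mathcal Q}),
 \qquad R_{\mathcal Q}(0)=0 .
\]
Put $u=1-e^{-\kappa t}$ and $\psi=u^{n-1}$. For $t>0$, the assumption and
Bernoulli's inequality give
\[
 \psi'=\kappa(n-1)(u^{-1}-1)\psi
 \le\sum_{i\in I}(n_i-1)(u^{-1}-1)\psi
 \le\sum_{i\in I}(u^{n-n_i}-\psi).
\]
By induction, $R_{\mathcal Q/i}\ge u^{n-n_i}$. Hence
$(R_{\mathcal Q}-\psi)'\ge-|I|(R_{\mathcal Q}-\psi)$. Since
$R_{\mathcal Q}-\psi$ vanishes at $t=0$, it stays nonnegative.
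\end{proof}

\textbf{Proof of Theorem~\ref{thm:partition}: } We start from singletons
and merge parts, breaking all ties by a fixed rule. Suppose that some
collection $\mathcal Q_0$ of at least two current parts has
$\ov(\mathcal Q_0)\ge\kappa(|\mathcal Q_0|-1)$, where $0<\kappa\le D$.
Among its subcollections with at least two members that satisfy the same
inequality, choose an inclusion-minimal one, $\mathcal Q$. Replace the
members of $\mathcal Q$ by their union. We call this a
\emph{$\kappa$-merge}.

The collection $\mathcal Q$ is $\kappa$-connected. Indeed, divide it into
blocks $\mathcal Q_1,\ldots,\mathcal Q_s$ with $s\ge2$. Minimality gives
$\ov(\mathcal Q_j)\le\kappa(|\mathcal Q_j|-1)$, so the corresponding
coarsening has overlap
$\ov(\mathcal Q)-\sum_j\ov(\mathcal Q_j)\ge\kappa(s-1)$. By Harris's
inequality~\cite{Harris}, increasing events of independent marks are
positively correlated. Together with Lemma~\ref{lem:reliability} for
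$t=1/(eD)$, this yields
\begin{equation}\label{eq:merge}
 \rel\Big(\bigcup_{B\in\mathcal Q}B\Big)\ge
 \Big(\frac{\kappa}{6D}\Big)^{|\mathcal Q|-1}
 \prod_{B\in\mathcal Q}\rel(B).
\end{equation}

\emph{The construction.} In the first stage, we perform $D$-merges for as
long as possible. Call the resulting parts \emph{atoms}. For a nonempty
union $B$ of atoms, let $\sigma(B)$ be the sum of the budgets of these
atoms. Any $n\ge1$ atoms have overlap at most $D(n-1)$, and so
\begin{equation}\label{eq:sigma}
 1\le b(B)\le\sigma(B)\le b(B)+|B|\le2b(B).
\end{equation}
In the second stage, we look for a collection $\mathcal Q_0$ of at least
two parts with
\begin{equation}\label{eq:rule}
 \ov(\mathcal Q_0)\ge\kappa(|\mathcal Q_0|-1),\qquad
 \kappa=2^{-k}D\sigma_0^{-3},\qquad
 \sigma_0=\min_{B\in\mathcal Q_0}\sigma(B),
\end{equation}
and perform a $\kappa$-merge inside it. We repeat until no such collection
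exists. The result is $\mathcal P_k(A)$. There are fewer than $|A|$ merges
in all, and exhaustive search gives the stated running time.

\emph{The parts are well connected.} By \eqref{eq:merge}, a first-stage
merge of $n$ parts increases the sum of $-\ln\rel(\cdot)$ over the parts
by at most $2(n-1)$. A second-stage merge of $n$ parts increases it by at
most
\[
 (n-1)\ln(6\cdot2^k\sigma_0^3)\le(n-1)(k+5)\sqrt{\sigma_0}.
\]
The latter merge decreases the sum of $\sqrt{\sigma(\cdot)}$ over the
parts by at least $(n-1)\sqrt{\sigma_0}/2$. To see this, add the parts to
the one with the largest $\sigma$ one at a time, and use
$\sqrt{u+u'}\le\sqrt u+\sqrt{u'}/2$ for $u'\le u$. Inside a final part
$B$, the sum of $\sqrt{\sigma(\cdot)}$ over the atoms is at most
$\sigma(B)$. Hence
\[
 -\ln\rel(B)\le2|B|+2(k+5)\sigma(B)\le(4k+22)b(B),
\]
which is \eqref{eq:parts}.

\emph{The excess is small.} List the final parts as $B_1,B_2,\ldots$ with
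$\sigma_t=\sigma(B_t)$ nonincreasing. Put
$o_t=|\Gamma(B_t)\cap\Gamma(B_1\cup\cdots\cup B_{t-1})|$. Since no
collection satisfies \eqref{eq:rule},
\begin{equation}\label{eq:prefix}
 o_1+\cdots+o_t=\ov(\{B_1,\ldots,B_t\})\le2^{-k}D\,t\,\sigma_t^{-3}.
\end{equation}
Taking the last $t$ proves the bound on $\|\bz\|_1$.

A node $v\in B_t$ has $h_v(1+|\Gamma(v)|/D)^2\le b(B_t)^3\le\sigma_t^3$.
By \eqref{eq:kraft}, a free group therefore meets at most $8\sigma_t^3$ of
the parts $B_t,B_{t+1},\ldots$. If group $i$ meets exactly the parts with
indices $t_1<\cdots<t_n$, where $n\ge1$, then
\[
 z_i^2=(n-1)^2\le2\sum_{s=2}^n(n-s+1)\le16\sum_{s=2}^n\sigma_{t_s}^3 .
\]
Summing over $i$ gives $\|\bz\|^2\le16\sum_t\sigma_t^3o_t$. For $j\ge0$,
at most $2^{-j}\sigma(A)$ parts have $\sigma_t\ge2^j$. Apply
\eqref{eq:prefix} to the last of them. It shows that the parts with
$2^j\le\sigma_t<2^{j+1}$ contribute at most
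$8\cdot2^{-k}D\,2^{-j}\sigma(A)$ to $\sum_t\sigma_t^3o_t$. Summing over
$j$ and using \eqref{eq:sigma}, we get
$\|\bz\|^2\le512\cdot2^{-k}D\,b(A)$. \hfill$\Box$

\vspace{0.1in}

We can now define the tests. A \emph{test} is a pair $\tau=(A,k)$, where
$A$ is a nonempty node set and the \emph{level} $k$ is a nonnegative
integer. Its vector $\bz^\tau$ is $\one_{\Gamma(A)}$ if $k=0$, and the
excess of $\mathcal P_{k-1}(A)$ if $k\ge1$. With $\gamma=8/\eta$, put
\[
 H_\tau=(4k+26)\,b(A),\qquad V_\tau=2^{10-k}D\,b(A),\qquad
 T_\tau=\sqrt{2\gamma H_\tau V_\tau}.
\]
Then $\|\bz^\tau\|^2\le V_\tau$. The signs $\by$ \emph{pass} $\tau$ if
$|\sum_iy_i\omega_iz_i^\tau|\le2T_\tau$. We call $\tau$ \emph{essential}
if $\pi_r(A)\ge h_re^{-H_\tau}$ for some $r\in A$. Each $\pi_r$ is a
probability distribution, so \eqref{eq:allowance} implies
\begin{equation}\label{eq:count}
 \sum_{\tau\ \mathrm{essential,\ of\ level}\ k}e^{-H_\tau}
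 \le\sum_r\frac1{h_r}\le5p\qquad\mbox{for every }k .
\end{equation}

\begin{lemma}\label{lem:tests}
If $\by$ passes all essential tests, then \eqref{eq:goal} holds.
\end{lemma}

\begin{proof}
Fix a nonempty $A$, and choose $K\ge1$ with $2^{-K}D|A|<1$. Let
$\mathcal A_K=\mathcal P_K(A)$. Its excess is zero by \eqref{eq:excess}.
For $k=K,\ldots,1$, obtain $\mathcal A_{k-1}$ by replacing each
$B\in\mathcal A_k$ with the parts of $\mathcal P_{k-1}(B)$. By
Lemma~\ref{lem:cluster} and \eqref{eq:parts}, the test $(B,k)$ is
essential whenever $B\in\mathcal A_k$. Telescoping gives
\[
 \one_{\Gamma(A)}=\sum_{B\in\mathcal A_0}\bz^{(B,0)}
 -\sum_{k=1}^K\sum_{B\in\mathcal A_k}\bz^{(B,k)} .
\]
By \eqref{eq:excess}, passing from $\mathcal A_k$ to $\mathcal A_{k-1}$
increases the sum of the budgets by at most $2^{1-k}|A|$. Hence
$\sum_{B\in\mathcal A_k}b(B)\le b(A)+2|A|\le3b(A)$ for every $k$. Since
\[
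 T_{(B,k)}=\sqrt{\gamma D}\;b(B)\sqrt{(4k+26)2^{11-k}},
\]
the left-hand side of \eqref{eq:goal} is at most
$6\sqrt{\gamma D}\,b(A)\sum_{k\ge0}\sqrt{(4k+26)2^{11-k}}$. The series
converges, which proves the lemma.
\end{proof}

\subsection{Computing the Signs}

Put $H_*=(\eta/2)\ln m$. We first list the essential tests with
$H_\tau\le H_*$. The process that counts them also finds them.

\begin{lemma}\label{lem:list}
In expected time $O(N)+m^{1+\eta}(\log N)^{O(1)}$, one can compute a list
$\mathcal L$ of tests, with their vectors, such that: 1) for every $k$,
the sum of $e^{-H_\tau}$ over the tests of level $k$ in $\mathcal L$ is at
most $10p$; 2) $\sum_{(A,k)\in\mathcal L}|\Gamma(A)|\le
m^{1+\eta}(\log m)^{O(1)}$; and 3) with probability at least $1-m^{-2}$,
the list contains every essential test with $H_\tau\le H_*$.
\end{lemma}

\begin{proof}
For every node $r$ with $h_r\le H_*$, grow the cluster of $r$ in
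$n_*=\lceil32e^{H_*}\ln m\rceil$ independent runs of the process. Abandon
a run as soon as the budget of the growing set would exceed $H_*$. Put
$\tau=(A,k)$ on the list if $H_\tau\le H_*$ and, for some $r$, at least
$n_*h_re^{-H_\tau}/2$ of the runs from $r$ returned $A$. The sum in the
first property is then at most $\sum_r2/h_r\le10p$.

Let $\tau=(A,k)$ be essential, with witness $r$ and $H_\tau\le H_*$. Then
$h_r\le b(A)\le H_*$, and no run whose cluster is $A$ is abandoned. By
Chernoff's bound, $\tau$ is missed with probability at most
$\exp(-n_*e^{-H_*}/8)\le m^{-4}$. By \eqref{eq:count}, there are at most
$5pH_*e^{H_*}\le m^2$ such tests. This proves the third property.

By \eqref{eq:allowance}, there are at most $5pH_*$ starting nodes. In a
run, we draw the random variables of a group only when it first meets the
growing set. We check that $h_v+|\Gamma(v)|/D\le H_*$ before reading the
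groups of a new node $v$. Each group makes $O(1)$ calls in expectation,
and the target of a call is found by binary search in the precomputed
partial sums of the $a_{iv}$. A run thus takes expected time
$D(\log N)^{O(1)}$. It gives rise to at most $H_*$ tests, each with
$|A|\le H_*/26$ and $|\Gamma(A)|\le DH_*$. We compute their vectors by
Theorem~\ref{thm:partition}. Since $pD\le m$ and
$e^{H_*}2^{H_*/26}\le m^\eta$, the second property and the running time
follow.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:round}: } Compute $\mathcal L$, and scan
the free groups in a fixed order. For each $\tau\in\mathcal L$, maintain
the running value of $\sum_iy_i\omega_iz_i^\tau$. The test \emph{fires}
when this value first reaches $T_\tau$ in absolute value. The current
group $i$ is \emph{frozen}, and receives $y_i=0$, if $i\in\Gamma(A)$ for
some test $(A,k)\in\mathcal L$ that has fired. Otherwise, it receives a
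fresh uniform sign $y_i=\pm1$. By Lemma~\ref{lem:list}, a scan takes time
$m^{1+\eta}(\log m)^{O(1)}$.

Condition on $\mathcal L$. For any test $\tau$, listed or not, the running
value is a martingale whose $i$-th increment is at most $z_i^\tau$ in
absolute value. The maximal form of the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
 \Pr\big[\mbox{the running value reaches $T_\tau$ in absolute value}\big]
 \le2e^{-T_\tau^2/(2V_\tau)}=2e^{-\gamma H_\tau}.
\end{equation}

Every listed test is passed. Indeed, its value does not change after it
fires, and the last increment is at most $\|\bz^\tau\|\le T_\tau$. Next,
consider the essential tests with $H_\tau>H_*$. We have
$(\gamma-2)H_*\ge3\ln m$, and $H_\tau\ge4k+26$ at level $k$. By
\eqref{eq:count} and \eqref{eq:azuma}, the probability that one of these
tests is not passed is at most
\begin{equation}\label{eq:large}
 2e^{-(\gamma-2)H_*}\sum_{k\ge0}e^{-(4k+26)}\cdot5p\le m^{-2}.
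\end{equation}

A test $\tau=(A,k)$ that fires freezes at most
$|\Gamma(A)|\le Db(A)\le De^{H_\tau}$ groups. Since $\gamma\ge8$,
inequality \eqref{eq:azuma} and the first property in
Lemma~\ref{lem:list} bound the expected number of frozen groups by
\[
 2D\sum_{\tau\in\mathcal L}e^{-7H_\tau}
 \le20pD\sum_{k\ge0}e^{-6(4k+26)}\le m/8 .
\]
Thus, with probability at least $1/2$, at most $m/4$ groups are frozen. We
repeat the scan until this happens. This takes at most two scans in
expectation, and at most doubles the probability in \eqref{eq:large}.

Now at least $m/2$ groups have $y_i=\pm1$. Replacing $\by$ by $-\by$ if
necessary, at least $m/4$ of them have $y_i=-1$. All essential tests are
passed with probability at least $1-3m^{-2}\ge1-1/m$. In that case,
Lemma~\ref{lem:tests} gives \eqref{eq:goal}, and hence \eqref{eq:round}.
The running time follows from Lemmas~\ref{lem:flow} and~\ref{lem:list},
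since $m\le N$. \hfill$\Box$

\section{Optimality and Consequences}

\noindent\textbf{Optimality of the Size } The order $p/\varepsilon^2$ is
needed already when the groups are the edges of a graph. The argument is
elementary. A lower bound of the same order is known for cut
sparsifiers~\cite{ACKQWZ}.

\begin{theorem}\label{thm:lower}
Let $p\ge2$ and $\varepsilon\in(0,1/2]$, and let the groups be all pairs
of features, with unit weights. If $\tilde\bw\ge\mathbf 0$ satisfies
\eqref{eq:approx} for $q=2$ and all $\bx$, then $\tilde\bw$ has at least
$c_0\min\{p^2,p/\varepsilon^2\}$ nonzero entries.
\end{theorem}

\begin{proof}
Let $E$ be the symmetric matrix with zero diagonal and entries
$E_{jj'}=\tilde w_{\{j,j'\}}-1$. For $S\subseteq[p]$,
\[
 \Omega_{\tilde\bw,2}(\one_S)-\Omega_{\bw,2}(\one_S)
 =\one_S^{\rm T}E\one_{[p]}-(1-2^{-1/2})\,\one_S^{\rm T}E\one_S .
\]
Taking singletons shows that each row sum of $E$ is at most
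$\varepsilon(p-1)$ in absolute value. Since
$\Omega_{\bw,2}(\one_S)\le p^2$, it follows that
$|\one_S^{\rm T}E\one_S|\le7\varepsilon p^2$ for all $S$. By polarization,
$|\one_S^{\rm T}E\one_{S'}|\le\frac{21}2\varepsilon p^2$ for disjoint
$S,S'$. Two sign vectors $\mathbf s,\mathbf s'$ split $[p]$ into four sets
on which both are constant, and so
$|\mathbf s^{\rm T}E\mathbf s'|\le154\varepsilon p^2$. Choose $\mathbf s'$
at random, and let $\mathbf s$ consist of the signs of $E\mathbf s'$.
Khintchine's inequality then shows that the rows $E_j$ satisfy
\[
 \sum_j\|E_j\|\le154\sqrt2\,\varepsilon p^2 .
\]

Let $m$ pairs have nonzero weight. We may assume $m\le p(p-1)/16$, since
otherwise we are done. At least $p/2$ features $j$ lie in at most
$4m/p\le(p-1)/4$ of these pairs. For such a $j$, at least $3(p-1)/4$
entries of $E_j$ belong to deleted pairs and equal $-1$. The entries of
the retained pairs therefore sum to at least $(p-1)/4$. By the
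Cauchy--Schwarz inequality, $\|E_j\|\ge(p-1)/(8\sqrt{m/p})$. Summing over
these features gives $m\ge c_0p/\varepsilon^2$.
\end{proof}

\noindent\textbf{The Penalized Problem and the Proximal Operator } The
weights $\tilde\bw$ do not depend on the data, the loss or the
regularization parameters. They can be computed once and passed to any
solver. For instance, the dual problem of~\cite{LiuYe} then has
$O(p/\varepsilon^2)$ blocks of variables. Write
$\phi=\lambda_1\|\cdot\|_1+\lambda_2\Omega_{\bw,q}$, and define
$\tilde\phi$ in the same way from $\tilde\bw$.

\begin{corollary}
Suppose that \eqref{eq:approx} holds with $\varepsilon\le1/2$. Then: 1) if
$l\ge0$ and $\tilde\bx$ minimizes $l+\tilde\phi$, we have
$f(\tilde\bx)\le\frac{1+\varepsilon}{1-\varepsilon}\inf f$; and 2) for
every $\bv$, the minimizers $\bx$ and $\tilde\bx$ of
$\frac12\|\cdot-\bv\|^2+\phi$ and $\frac12\|\cdot-\bv\|^2+\tilde\phi$
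satisfy $\|\tilde\bx-\bx\|\le\sqrt\varepsilon\,\|\bv\|$.
\end{corollary}

\begin{proof}
The first claim follows from
$(1-\varepsilon)f\le l+\tilde\phi\le(1+\varepsilon)f$. For the second, add
the strong convexity inequalities of the two problems to get
\[
 \|\tilde\bx-\bx\|^2\le(\phi-\tilde\phi)(\tilde\bx)+(\tilde\phi-\phi)(\bx)
 \le\varepsilon\big(2\tilde\phi(\tilde\bx)+\phi(\bx)\big).
\]
Optimality and homogeneity give
$\phi(\bx)=\langle\bv-\bx,\bx\rangle\le\|\bv\|^2/4$, and likewise for
$\tilde\phi(\tilde\bx)$.
\end{proof}

\noindent\textbf{Exponentially Many Groups } Some natural families, such
as the vertex sets of all paths in a directed acyclic graph, are too
large to list but easy to sample. A standard importance sampling step
(cf.~\cite{BDFKNR,KarpLuby}) brings them within reach of
Theorem~\ref{thm:main}.

\begin{corollary}
Let $\varepsilon\in(0,1/2]$. Suppose that the numbers
$W_j=F_{\bw}(\{j\})>0$ are known, and that for each $j$ we can draw a
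group $G_i\ni j$ with probability $w_i/W_j$. Then $O(p^2/\varepsilon^2)$
draws and time polynomial in $p/\varepsilon$ suffice to find
$O(p/\varepsilon^2)$ weighted groups that satisfy \eqref{eq:cover} and
\eqref{eq:approx} with probability at least $2/3$.
\end{corollary}

\begin{proof}
Repeat $n$ times: choose $j$ uniformly, draw a group $G\ni j$, and give it
the weight $p/(n\sum_{j'\in G}1/W_{j'})$. The expected total weight given
to group $i$ is $w_i$. If $G$ meets $S$ in a feature $j'$, its weight is
at most $pW_{j'}/n\le pF_{\bw}(S)/n$. By Chernoff's bound, the relative
error at $S$ exceeds $\varepsilon/3$ with probability at most
$2\exp(-\varepsilon^2n/(27p))$. For a suitable $n=O(p^2/\varepsilon^2)$,
these probabilities sum to at most $1/10$ over all $2^p$ sets. Now apply
Theorem~\ref{thm:main} to the sample, with accuracy $\varepsilon/3$ and
$\eta=1$, and use Lemma~\ref{lem:coverage}.
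\end{proof}

\section{Conclusion}

We have shown that every overlapping group penalty of the
form~\eqref{eq:problem} is within a factor $1\pm\varepsilon$ of one with
$O(p/\varepsilon^2)$ of its groups, and that a randomized algorithm finds
these groups efficiently. The order is optimal for
$\varepsilon\ge p^{-1/2}$. At any fixed accuracy, allowing overlaps
therefore raises the number of groups needed by only a constant factor
over the bound $p$ for partitions. The results are theoretical, and the
constants in our proof are large. The guarantee concerns the values of
the penalty and the number of groups. It does not shrink individual
groups, and we do not claim that it preserves the zero pattern of a
solution. It remains to find practical constants, and to extend the
algorithm to norms in which a feature carries a different weight in each
group~\cite{JAB}.

\end{document}
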